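# A Short Proof of the Reduction Theorem for Separable Convex Programs with Tree Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tang (1988) stated that a strictly convex program with n variables, bounds and tree constraints can be solved through at most n box-constrained subproblems, by repeatedly merging two variables. In that generality the theorem is false, as a quadratic in three variables shows. We prove it for separable convex objectives on any rooted tree by two explicit moves: raise a subtree to a threshold, then lower one variable. Neither differentiability nor strict convexity is needed. A second short argument covers chains with convex costs on the variables and on their consecutive differences, which include all the nonseparable applications in Tang's paper. For n ≥ 4, we also show that every nonseparable, differentiable, strictly convex objective defeats the procedure on some chain with suitable bounds, after a translation and the addition of a linear term.

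## 1. Introduction

Let T be a tree on the nodes N = {1, …, n}, with all arcs directed toward the root. Write S(i) for the immediate successor of a non-root node i, P(i) for the set of immediate predecessors of i, and A(i) for the set of all its predecessors. The nodes are labelled so that k > i whenever k ∈ P(i). Given a convex function f on ℝⁿ, consider

$$\text{(P)}\qquad \text{Min } f(x)$$

$$\text{(1)}\qquad \text{st}\quad x_i\le x_k\quad\text{for } i\in N,\ k\in P(i),$$

$$\text{(2)}\qquad l_i\le x_i\le u_i\quad\text{for } i\in N.$$

We assume that (P) is feasible and that the bounds are finite. Section 4 treats infinite bounds. Let (S) be the subproblem of minimizing f over the box (2) alone, and let y be any optimal solution of (S).

If y satisfies (1), it solves (P). Otherwise Tang (1988) selects the nodes

$$\text{(3)}\qquad i=\max\{m:\ y_m>y_k\text{ for some }k\in P(m)\},\qquad j\in\operatorname{argmin}\{y_k:\ k\in P(i)\}.$$

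His main result (his Proposition 2) asserts that, for every differentiable and strictly convex f, the optimal solution z of (P) has $z_i=z_j$. The two variables could then be merged, and repetition would solve (P) with at most n subproblems.

**That assertion is false as printed** (see Section 3.3), so it cannot be proved without restricting f. The restriction apparently intended is separability. The word appears in the concluding section of the 1988 paper and in the title of the journal version, Tang (1990). We prove the theorem for two classes of problems:

**(A)** T is any rooted tree, and $f(x)=\sum_k f_k(x_k)$ with each $f_k$ convex on ℝ.

**(B)** The tree constraints are $x_1\le\dots\le x_n$, and
$$f(x)=\sum_{k=1}^n h_k(x_k)+\sum_{k=2}^n p_k(x_k-x_{k-1}),$$
with each $h_k$ and $p_k$ convex on ℝ.

Merging violated constraints is a classical method in isotonic regression. It goes back to Ayer et al. (1955) for chains and to the minimum violator algorithm of Thompson (1962) for rooted trees; see Barlow et al. (1972). Separable convex objectives were treated by Best, Chakravarti and Ubhaya (2000) on chains and by Jackson and Roundy (1991) on arbitrarily directed trees. Closest to class (A), besides Tang's papers, is the generalized pooling algorithm of Yu and Xing (2016) for rooted trees. Sysoev and Burdakov (2019) treated a quadratic case of class (B). Our argument for that class is an exchange of the kind used for convex network flows by Granot and Veinott (1985).

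Thus the result for class (A) is known, and what we offer is its proof. Tang (1988) establishes three properties of the optimum by separate perturbation arguments, checks that the merged bounds are compatible, and then derives a contradiction. Proposition 1 replaces all of this by a direct construction that applies to every feasible point. It uses no multipliers, optimality conditions, small perturbations or case distinctions. Truncation at a threshold is itself a standard device. Our line-by-line comparison is with the 1988 text only, not with the proofs in the other works cited.

Section 2 places the applications in the two classes. Section 3 contains the proofs, the procedure and the counterexamples. Section 4 records some extensions.

## 2. Applications of problem (P)

The separable models mentioned by Tang (1988) belong to class (A). His three nonseparable models belong to class (B) when their costs are convex on ℝ, as his assumption on f suggests.

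### 2.1 Dynamic lot sizes and capacity planning

Let $x_k$ and $D_k$ be cumulative production and demand through period k, with $x_0=0$. Period k costs $p_k(x_k-x_{k-1})+g_k(x_k-D_k)$, where $g_k$ is the cost of inventory or backorders. Take $h_k(s)=g_k(s-D_k)$ and absorb $p_1(x_1)$ into $h_1$. With the bounds $0\le x_k\le D_n$ and $l_n=u_n=D_n$, the problem is in class (B). Reading $x_k$ as installed capacity gives the capacity planning model.

### 2.2 Quality improvement

Here the quality levels satisfy $q_0\le x_1\le\dots\le x_n\le1$, and $x_0=q_0$ is given. Period k costs $I_k(x_k-x_{k-1})+C_k(x_k)-r_kD_k(x_k)$, where $I_k$ and $C_k$ are convex, $D_k$ is concave, and $r_k\ge0$. Take $p_k=I_k$ and $h_k=C_k-r_kD_k$, and absorb $I_1(x_1-q_0)$ into $h_1$. This problem is also in class (B).

## 3. Convex program with tree constraints (P)

### 3.1 Merging two variables

Let i and j be given by (3). Every node of A(i) has a label larger than i. Hence y satisfies all tree constraints between nodes of A(i), and its least value on A(i) is attained in P(i). Since also $y_i>y_j$,

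$$\text{(4)}\qquad y_k\ge y_j\quad\text{for every } k\in U:=\{i\}\cup A(i).$$

Say that $x_k$ *moves toward* $y_k$ if its new value lies in the closed interval between its old value and $y_k$. In class (A), $y_k$ minimizes the convex function $f_k$ on $[l_k,u_k]$. Therefore, starting from any point of the box,

$$\text{(5)}\qquad\text{moving }x_k\text{ toward }y_k\text{ preserves (2) and does not increase }f.$$

**Proposition 1** In class (A), every feasible x can be changed into a feasible point with $x_i=x_j$ without increasing f.

**Proof:** *Raise.* Replace $x_k$ by $\max\{x_k,y_j\}$ for every $k\in U$. This preserves the tree constraints within U, because $s\mapsto\max\{s,y_j\}$ is nondecreasing. It also preserves $x_{S(i)}\le x_i$, the only constraint that can join U to the other nodes. By (4), each $x_k$ moves toward $y_k$.

*Lower.* Now $y_j\le x_i\le x_j$. Replace $x_j$ by $x_i$. This moves $x_j$ toward $y_j$. It preserves (1), because $x_i\le x_j$ is the only tree constraint that bounds $x_j$ from below.

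By (5), both moves preserve (2) and neither increases f. ∎

Applied to an optimal solution, Proposition 1 gives an optimal solution with $z_i=z_j$. This is the entire merging argument for separable objectives. The next proposition is independent of it and is needed only for class (B).

**Proposition 2** In class (B), if $y_i>y_{i+1}$, then some optimal solution z of (P) has $z_i=z_{i+1}$.

**Proof:** By compactness, choose an optimal z with the smallest gap $z_{i+1}-z_i$. Suppose this gap is positive, and put $e=y-z$. Then $e_i>e_{i+1}$, so $e_i>0$ or $e_{i+1}<0$. Reversing the chain and negating the variables interchanges these cases, so assume $e_i>0$.

Let a be the smallest index such that $e_a,\dots,e_i$ are all positive, and let d be the indicator vector of $\{a,\dots,i\}$. For small ε > 0, both $z+\varepsilon d$ and $y-\varepsilon d$ lie in the box, since their coordinates lie between those of z and y. The first point also satisfies (1), since $z_{i+1}-z_i$ is the only gap that shrinks.

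Each term of f is a convex function of a linear form λ(x), equal to $x_k$ or $x_k-x_{k-1}$. The forms with λ(d) ≠ 0 are $x_a,\dots,x_i$, the difference $x_{i+1}-x_i$, and, if a > 1, the difference $x_a-x_{a-1}$. For each of these, λ(e) is nonzero and has the sign of λ(d).

Consequently, for small ε and every form λ, the numbers $\lambda(z+\varepsilon d)$ and $\lambda(y-\varepsilon d)$ lie between λ(z) and λ(y) and have sum λ(z) + λ(y). Convexity, applied term by term, gives
$$f(z+\varepsilon d)+f(y-\varepsilon d)\le f(z)+f(y).$$
Since y solves (S), we have $f(y-\varepsilon d)\ge f(y)$. So $z+\varepsilon d$ is optimal for (P) and has a smaller gap, a contradiction. ∎

### 3.2 The reduction procedure

Table I gives Tang's procedure, with any optimal solution of (S) allowed in Step 1.

> **Step 1.** Find an optimal solution y of the current subproblem (S).
>
> **Step 2.** If y satisfies the current tree constraints, give each original variable the value of the node into which it has been merged, and stop.
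>
> **Step 3.** Choose i and j by (3). Substitute $x_i$ for $x_j$ in f, replace $[l_i,u_i]$ by $[l_i,u_i]\cap[l_j,u_j]$, attach the nodes of P(j) to i, and delete j. Return to Step 1.

*Table I*

**Theorem** Let (P) be a feasible problem of class (A) or (B). Whenever i and j are chosen by (3), some optimal solution has $z_i=z_j$; if f is strictly convex, the unique optimal solution has this property. The procedure solves (P) with at most n subproblems (S). In class (A), at most 2n − 1 minimizations in one variable suffice.

**Proof:** The first assertion follows from Propositions 1 and 2. Step 3 produces exactly problem (P) with the added equation $x_i=x_j$. The new problem is therefore feasible and has the same optimal value.

It also has the same form. The labelling remains valid because k > j > i for k ∈ P(j). In class (A), $f_i$ becomes $f_i+f_j$. In class (B), $h_i$ becomes $h_i+h_{i+1}+p_{i+1}(0)$, and the neighbouring difference terms pass to the merged node.

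Each reduction deletes a node, and a problem with one node has no tree constraints. So the procedure stops after at most n subproblems. The last y is feasible for the current problem and optimal for its relaxation, so it yields an optimal solution of (P).

In class (A), the first subproblem splits into n problems in one variable. After each of the at most n − 1 reductions, only $y_i$ needs to be recomputed. ∎

### 3.3 Why the objective must be restricted

**Counterexample.** Take the chain $x_1\le x_2\le x_3$, the bounds $-5\le x_k\le5$, and the strictly convex quadratic
$$f(x)=(x_1-4)^2+x_2^2+(x_3-2x_2+1)^2.$$
Then y = (4, 0, −1), so (3) selects i = 2 and j = 3. Every feasible x satisfies
$$f(x)\ge (4-x_1)^2+x_2^2\ge\tfrac12(4-x_1+x_2)^2\ge8,$$
and z = (2, 2, 3) attains this value. Thus the unique optimum has $z_2\ne z_3$. The procedure instead returns (5/3, 5/3, 5/3), whose value is 26/3.

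The error in Tang (1988) occurs in Case (a) of his Proposition 1 and is reused in the other two cases. A point whose coordinates lie between those of z and y is treated there as a convex combination of z and y, although the weights differ from one coordinate to another. That step needs a property such as (5), which convexity alone does not supply.

No other selection rule based only on y, the tree and the bounds can repair the statement. On the same feasible set, consider
$$g(x)=(x_1-10x_2-4)^2+x_2^2+(x_3+1)^2.$$
It has the same y. Every feasible x satisfies $g(x)\ge\tfrac12(1+x_3-x_2)^2\ge\tfrac12$, and the unique optimum is (−1, −1/2, −1/2). Thus only the first tree constraint is tight at the optimum of f, and only the second is tight at the optimum of g.

The failure is not peculiar to these examples.

**Proposition 3** Let n ≥ 4, and let f be differentiable, strictly convex and not separable on ℝⁿ. After renumbering the variables, there are vectors v and c and finite bounds with the following property. The problem of minimizing $F(x)=f(x+v)-c\cdot x$ on the chain $x_1\le\dots\le x_n$ within these bounds is feasible, and the procedure returns a nonoptimal point.

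**Proof:** If each $\partial_k f$ depended only on $x_k$, then f would be separable. So, after renumbering, there are points v and w that differ only in coordinate 2 and satisfy $\partial_nf(v)<\partial_nf(w)$. Increase $v_n$ slightly. The inequality persists, since a differentiable convex function has continuous partial derivatives.

Put $c=\nabla f(w)$. Then F has its global minimum at $y=w-v$. Moreover, $y_n<0$, $y_k=0$ for $k\notin\{2,n\}$, and $\partial_nF(0)<0$.

Use the bounds to fix $x_k=0$ for $k\notin\{2,n\}$. Restrict $x_2$ and $x_n$ to [−M, M], with M large enough that y lies in the box. Since $x_1=x_3=0$, the feasible points are (0, …, 0, s) with 0 ≤ s ≤ M.

Rule (3) merges n with n − 1, which leaves 0 as the only feasible point. But 0 is not optimal, because $\partial_nF(0)<0$. ∎

So, for n ≥ 4, consider any class of differentiable, strictly convex objectives that is closed under translations and the addition of linear terms. The procedure is correct for that class on all trees and all feasible bounds if and only if every member of the class is separable. Class (B) does not conflict with this, because its objectives are tied to one particular chain.

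## 4. Concluding Remarks

Proposition 1 uses only (4) and (5). It therefore holds for any objective that satisfies (5), and for any j ∈ P(i) that satisfies (4). In particular, it justifies Thompson's rule, which chooses a violated constraint $x_i\le x_j$ with the smallest $y_j$. Indeed, if (4) failed at a node k, the first node with value below $y_j$ on the path from i to k would give a violated constraint with a smaller value.

Tang expected the procedure to become inefficient without strict convexity, because the whole solution set of (S) would have to be examined. In classes (A) and (B), the Theorem shows that one arbitrary solution is enough.

Finite bounds were used only to ensure that minima are attained. Suppose some bounds are infinite, f is strictly convex, and (S) has a solution. A finite convex function with a unique minimizer on a closed convex set has compact sublevel sets on that set. Hence (P) and all later subproblems have solutions, and the Theorem holds with the same proof.
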